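# Optimistic planning for hybrid-input nonlinear systems at the optimal dimension-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted optimal control of deterministic systems with one scalar continuous input and one discrete input. Rewards are bounded and Lipschitz, and the dynamics have Lipschitz constant $L_f<1/\gamma$, where $\gamma$ is the discount factor. For problems with branching factor $m>1$, Lal, Morărescu, Daafouz and Buşoniu bounded the sub-optimality of their planner OPHIS after $n$ simulator calls by $\tilde O(\exp(-\sqrt{2\Gamma_0\ln n}))$. Here $\Gamma_0<\ln(1/\gamma)\ln M/\ln m$, and $M$ is the splitting factor of OPHIS. We give a planner that, under the same assumptions, replaces $\Gamma_0$ by

$$\Gamma=\frac{\ln(1/\gamma)\,\ln M}{\ln\min\{m,M\}}+\ln\frac1{\gamma L_f}.$$

For every $m\in(1,M]$, this rate is optimal up to powers of $\ln n$ among guarantees that do not depend on the state dimension. Among planners that use only observed rewards, it is optimal already in dimension three. A second version needs no Lipschitz constants and attains every exponent below $\Gamma$. We also show that the remaining case $m=1$ of the earlier theorem never occurs, and we give bounds for the slower kinds of tree growth that can occur.

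*Key words:* Optimal control; planning; hybrid-input nonlinear systems; near-optimality analysis; lower bounds

## 1 Introduction

We consider discounted optimal control of deterministic nonlinear systems whose input has a continuous part and a discrete part. A planner may call a simulator $n$ times and must then return an input sequence. Optimistic planning chooses these calls using upper bounds on the value. It was developed for discrete inputs in [8] and for continuous inputs in [5]. Its guarantees do not involve the dimension of the state.

The closest earlier work is that of Lal, Morărescu, Daafouz and Buşoniu [9]. Their algorithms OPHIS and SOPHIS refine a tree of sets of hybrid-input sequences. Their main theorems give convergence rates in terms of the branching factor $m$ of the near-optimal part of this tree. No lower bound is given there.

A tree search treats different branches separately, and this wastes simulations. Since $\gamma L_f<1$, the effect of a continuous action on later discounted rewards fades geometrically. A simulation made on one branch therefore gives information about late rewards on many other branches. We use this in a new algorithm, Optimistic Planning with Fading Memory (OPFM). Under the boundedness and Lipschitz assumptions of [9], we prove the following.

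- **A faster rate for every $m>1$** (Theorem 12). The exponent $\Gamma$ removes a rounding loss of [9] and gains the additional term $\ln(1/(\gamma L_f))$. The condition $M\gamma>2$ of [9] is not needed. A simultaneous version, SOPFM, attains every smaller exponent without knowing any Lipschitz constant (Theorem 13).
- **A matching lower bound** (Theorem 16). Let $1<m\le M$, and let the constant in the definition of $m$ be large enough. Then no planner improves our rate by more than a power of $\ln n$ uniformly in the state dimension.
- **Slower tree growth.** The case $m=1$ of [9] is empty (Lemma 10). For convex growth profiles of the near-optimal tree, we determine the logarithm of the optimal dimension-free budget for accuracy $e^{-\ell}$ up to $O(\ell\ln\ell)$ (Theorems 11 and 16). When the growth is only exponential in the horizon, the rate is polynomial (Theorem 12).
- **A comparison on each problem** (Theorem 17). Take any problem with some slack in its reward bounds. OPFM is within explicit factors of every deterministic planner that uses only rewards and guarantees its accuracy.

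Planners that compare states behave differently. Grids [6] and nearest-neighbor bounds [12] give polynomial rates whose exponents deteriorate with the dimension; see also [10] for merging states in optimistic planning. In a fixed dimension, such rates are eventually faster than the one in the abstract. Our lower bound shows that this advantage disappears once the dimension is of order $\sqrt{\ln n}$. A related transition, for value estimation with two actions, is found in [3]. For finitely many actions, [2] gives planners that adapt to unknown scales.

Several of our tools are borrowed. Lipschitz upper envelopes go back to Piyavskii [11], and Yang, Ni and Wang [12] use them inside a Bellman recursion, with a metric on states and actions. Sharing reward bounds between sequences with a common prefix appears in [4]. Running copies with different smoothness parameters follows [7]. Hiding a small reward is the usual route to lower bounds [3,4], and [3] also records past actions in the state. Theorem 17 adapts an argument from certified Lipschitz optimization [1]. What we add is a fading metric on action histories, a refinement step that costs one simulator call, and the matching bounds in terms of $m$ and $L_f$.

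Section 2 states the problem and Section 3 recalls OPHIS. Section 4 presents the algorithms, Section 5 analyzes them, and Section 6 compares the exponents numerically. Section 7 concludes. All proofs are in the supplementary material that follows the references.

## 2 Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with $x_0$ given. States lie in a subset $X$ of a finite-dimensional normed space. Actions are $u_k=(c_k,d_k)$, with $c_k$ real and $d_k\in\{0,\dots,p\}$. Given a reward function $\rho$ and $\gamma\in(0,1)$, a sequence $\mathbf u=(u_0,u_1,\dots)$ has value

$$v(\mathbf u)=\sum_{k\ge0}g_k(\mathbf u),\qquad g_k(\mathbf u)=\gamma^k\rho(x_k,u_k).$$

The term $g_k$ depends only on the *$k$-history* $\mathbf u_{0:k}=(u_0,\dots,u_k)$. We write $v^*=\sup v$ and $\mathcal U(\varepsilon)=\{\mathbf u: v^*-v(\mathbf u)\le\varepsilon\}$. The assumptions are those of [9].

**Assumption 1.** *Rewards lie in $[0,1]$, and the action set is $U=[0,1]\times\{0,\dots,p\}$.*

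**Assumption 2.** *There are $L_f,L_\rho>0$ with $\gamma L_f<1$ such that, for all $x,x',c,c',d$,*

$$\|f(x,(c,d))-f(x',(c',d))\|\le L_f(\|x-x'\|+|c-c'|),$$
$$|\rho(x,(c,d))-\rho(x',(c',d))|\le L_\rho(\|x-x'\|+|c-c'|).$$

One *call* evaluates $f$ and $\rho$ at one state-action pair. A general planner may be randomized and may call the simulator anywhere. A planner is *state-blind* if it calls the simulator only at $x_0$ or at states returned earlier, and bases its decisions only on its actions and the observed rewards. OPHIS, SOPHIS and our algorithms are state-blind.

Call a pair $(\lambda,\Lambda)$ *admissible* if

$$\gamma L_f\le\lambda<1,\qquad \Lambda\ge\max\Big\{\frac{L_\rho}{1-\lambda},\frac1{1-\gamma}\Big\}. \tag{1}$$

The default choice is $\lambda=\gamma L_f$. Throughout, $\alpha=\ln(1/\gamma)$ and $\kappa=\ln(1/\lambda)$.

Let $e_j(\mathbf u,\mathbf u')=\gamma^j|c_j-c'_j|$ if $d_i=d_i'$ for all $i\le j$, and $e_j(\mathbf u,\mathbf u')=\gamma^j$ otherwise. Each $e_j$ is the maximum of two pseudometrics. Hence

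$$\Delta_k(\mathbf u,\mathbf u')=\sum_{j=0}^k\lambda^{k-j}e_j(\mathbf u,\mathbf u') \tag{2}$$

is a metric on $k$-histories.

**Lemma 3.** *If $\lambda\ge\gamma L_f$ and $\mathbf u,\mathbf u'$ have the same discrete actions up to step $k$, then $|g_k(\mathbf u)-g_k(\mathbf u')|\le L_\rho\Delta_k(\mathbf u,\mathbf u')$.*

This estimate also underlies [5,9], where it is summed over $k$. We keep its terms separate.

Constants in $O(\cdot)$ may depend on $\gamma,L_f,L_\rho,p,M,\lambda,\Lambda$ and on constants named in the statement at hand. They depend on nothing else about the problem, and in particular not on its dimension. The notation $\tilde O$ hides a power of $\ln n$.

## 3 Previous optimistic planning algorithms

A set in the OPHIS tree fixes the first $D$ discrete actions and confines each $c_k$, $k<D$, to an interval of length $a_k$. The value $v(i)$ of set $i$ is the sum of the first $D$ discounted rewards at the interval centers $c_{i,k}$. Its diameter is

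$$\delta=\sum_{k<D}a_kb_k+\frac{\gamma^D}{1-\gamma},\qquad b_k=L_\rho\gamma^k\frac{1-(\gamma L_f)^{D-k}}{1-\gamma L_f}. \tag{3}$$

The root has $D=0$. If every $a_kb_k$ is at most $\gamma^D/(1-\gamma)$, a set is split into $p+1$ children by fixing $d_D$, and $a_D=1$. Otherwise, the interval with the largest $a_kb_k$ is cut into $M\ge2$ equal parts, with ties broken by a fixed rule.

All sets at depth $H$ of the full tree thus have the same lengths $a_k$, horizon $D_H$ and diameter $\delta_H$. The near-optimal sets at this depth are

$$\mathcal T_H^*=\{i\text{ at depth }H:\ v(i)+\delta_H\ge v^*\}.$$

**Definition 4** [9]. The branching factor is the smallest $m$ for which some $\mathcal C\ge1$ satisfies

$$|\mathcal T_H^*|\le\mathcal Cm^H\quad\text{for all }H. \tag{4}$$

We only use (4), not the minimality of $m$. The proofs in [9] replace $\delta_H$ by an upper estimate. This can only enlarge $\mathcal T_H^*$, so our upper bounds and Lemma 10 hold under that reading too. Our lower bounds on sub-optimality refer to the diameter (3).

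Let $\bar\tau=\ln M/\alpha$ and $\tau^*=\lceil\bar\tau\rceil$. For odd $M$ with $M\gamma>2$, and $m>1$, Theorem 11 of [9] bounds the sub-optimality of OPHIS by

$$\tilde O\big(e^{-\sqrt{2\Gamma_0\ln n}}\big),\qquad \Gamma_0=\frac{\alpha\ln M}{\ln m}\cdot\frac{\bar\tau(\tau^*-1)}{\tau^{*2}}<\frac{\alpha\ln M}{\ln m}. \tag{5}$$

Theorem 13 of [9] gives SOPHIS the same bound with $(1-2\epsilon)\Gamma_0/2$ in place of $\Gamma_0$, where $\epsilon\in(0,1/2)$ is a tuning parameter. SOPHIS still needs the Lipschitz constants to choose its splits. For $m=1$, the two theorems state bounds that decay exponentially in $n^{1/4}$ and $n^{1/6}$, respectively. We use these results only for comparison.

## 4 Fading-memory algorithms

### 4.1 OPFM

For each $k$, OPFM keeps the set $S_k$ of simulated $k$-histories. With each $\mathbf s\in S_k$, it stores $g_k(\mathbf s)$ and the state that $\mathbf s$ leads to. For every $k$-history $\mathbf h$, simulated or not, define

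$$Q_k(\mathbf h)=\min\Big\{\frac{\gamma^k}{1-\gamma},\ \min_{\mathbf s\in S_k}\big[g_k(\mathbf s)+V_{k+1}(\mathbf s)+\Lambda\Delta_k(\mathbf h,\mathbf s)\big]\Big\},\qquad V_{k+1}(\mathbf h)=\max_{u\in U}Q_{k+1}(\mathbf h,u). \tag{6}$$

Also let $V_0=\max_uQ_0(u)$. A minimum over an empty set is $+\infty$. Only finitely many $S_k$ are nonempty, so (6) is a finite backward recursion.

The *greedy sequence* $\mathbf u$ takes $u_k\in\arg\max_uQ_k(\mathbf u_{0:k-1},u)$ for $k=0,1,\dots$, with $u_k=(0,0)$ once $S_k$ is empty. Its *widths* are

$$w_k=\min\Big\{\gamma^k,\ \min_{\mathbf s\in S_k}\Delta_k(\mathbf u,\mathbf s)\Big\},\qquad w=\max_kw_k. \tag{7}$$

Computing these quantities requires no simulator calls.

**Algorithm 1 (OPFM).** Input: $x_0,\gamma,p,\lambda,\Lambda$ and the budget $n$. Start with all $S_k$ empty and repeat the following $n$ times.

1. Compute the greedy sequence $\mathbf u$, its widths, and its *certificate* $2\Lambda\sum_kw_k$.
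2. Select a step $k^\dagger$ with $w_{k^\dagger}=w$.
3. Let $\mathbf s$ be an element of $S_{k^\dagger-1}$ nearest to $\mathbf u$ in $\Delta_{k^\dagger-1}$. If $k^\dagger=0$, let $\mathbf s$ be the empty history, with state $x_0$.
4. Simulate action $u_{k^\dagger}$ from the state stored with $\mathbf s$, and add $(\mathbf s,u_{k^\dagger})$ to $S_{k^\dagger}$.

Output the greedy sequence $\hat{\mathbf u}$ with the smallest certificate.

Step 3 is well defined. If $k^\dagger\ge1$, then $w_{k^\dagger-1}\le w\le\gamma^{k^\dagger}<\gamma^{k^\dagger-1}$, so $S_{k^\dagger-1}$ is nonempty.

### 4.2 SOPFM

Fix an enumeration $(\lambda_i,\Lambda_i)_{i\ge1}$ of all pairs made of a rational number in $(0,1)$ and a positive integer.

**Algorithm 2 (SOPFM).** Input: $x_0,\gamma,p$ and the budget $n\ge4$.

1. For each $i$ with $2^{i+1}\le n$, run OPFM with parameters $(\lambda_i,\Lambda_i)$ and budget $\lfloor n/2^{i+1}\rfloor$.
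2. Simulate each returned sequence for $T=\lfloor n/(2\log_2n)\rfloor$ steps.

Output the sequence with the largest $T$-step discounted return.

### 4.3 Discussion of OPFM and SOPFM

OPFM does not simulate the greedy sequence from its start. It continues a nearby stored history by one step, and the factor $\lambda<1$ in (2) ensures that this makes progress.

As in [9], the budget counts simulator calls. The remaining work exceeds that of OPHIS, but takes a number of arithmetic operations polynomial in $n$ and $p$. Indeed, $V_k$ is needed only at stored histories and along the greedy sequence. For fixed $d$, each maximization concerns a minimum of at most $n+1$ functions of $c$, each constant or V-shaped. The maximum is attained at an endpoint or where two linear pieces cross.

Neither algorithm uses $M$ or $m$. These enter only through the hypothesis (4).

## 5 Analysis

Section 5.1 counts the iterations that OPFM spends at each width. Section 5.2 relates this count to the near-optimal tree. Section 5.3 gives the convergence rates, and Section 5.4 the lower bounds. In Sections 5.1–5.3, OPFM is run with any admissible pair.

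### 5.1 Certificate and number of iterations per level

**Lemma 5.** *At every iteration, the greedy sequence satisfies*

$$v^*-v(\mathbf u)\le2\Lambda\sum_kw_k\le\varphi(w),\qquad\varphi(w):=2\Lambda\sum_k\min\{w,\gamma^k\}.$$

*The function $\varphi$ is nondecreasing, and $\varphi(e^{-t})=O((1+t)e^{-t})$ for $t\ge0$.*

Put $\beta=\sqrt\lambda$. An iteration has *level* $t\in\{0,\kappa/2,\kappa,\dots\}$ if $\beta e^{-t}<w\le e^{-t}$. It has *type* $(t,k)$ if in addition $k^\dagger=k$. Let $r_t=(1-\beta)\beta e^{-t}$.

**Lemma 6.** *If type $(t,k)$ occurs, then $\gamma^k>\beta e^{-t}$. The greedy sequences of two different iterations of this type are more than $r_t$ apart in $\Delta_k$.*

**Definition 7.** Fix $A\ge1$. A *box of order $D$* is a set of sequences that share $d_0,\dots,d_{D-1}$ and in which each $c_j$, $j<D$, lies in an interval of length at most $A\gamma^{D-j}$. Let $N_A(D)$ be the least number of such boxes that cover $\mathcal U(\gamma^D/A)$.

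**Lemma 8.** *Fix $A\ge1$. There is a constant $t_0\ge3$ such that only $O(1)$ iterations have level below $t_0$. Let $t\ge t_0$, and let $D\ge0$ be an integer with $\sigma:=t-\alpha D\ge2\ln t$. Then the number of iterations of level $t$ is at most*

$$N_A(D)\exp\Big(\frac{\sigma^2}{2\kappa}+O(\sigma\ln\sigma)\Big).$$

This lemma is the source of the improvement. Near-optimal sequences may be counted at a coarse order $D$ of our choice. The cost of the remaining refinement depends only on $\sigma$, and not on the horizon.

### 5.2 Near-optimal tree and branching factor

**Lemma 9.** *There is a constant $A\ge1$ such that the following hold for all $H$, with $D=D_H$.*

*a) $\gamma^{D-k}/A\le a_k\le A\gamma^{D-k}$ for $k<D$. Moreover, $H\ln M=\alpha D^2/2+O(D)$ and $\delta_H=O((D+1)\gamma^D)$. Every nonnegative integer occurs as some $D_H$.*

*b) $N_A(D)\le|\mathcal T^*_H|$.*

**Lemma 10.** *Under Assumptions 1 and 2, $|\mathcal T_H^*|\ge2^{D_H-O(1)}$. In particular, no problem satisfies (4) with $m=1$.*

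So $m>1$ is the only case in which the rates of [9] apply. Growth slower than every exponential in $H$ is still possible, and we describe it as follows.

A *profile* is a convex, continuously differentiable function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $0\le\psi'(s)\le s/\alpha$. The largest profile, $s^2/(2\alpha)$, corresponds to the full tree. We consider the condition

$$\ln|\mathcal T_H^*|\le\psi(\alpha D_H)+E\,(D_H+1)\ln(D_H+2)\quad\text{for all }H, \tag{8}$$

where $E$ is a constant. The budget will be governed by the Moreau envelope of $\psi$,

$$\Psi(\ell)=\min_{0\le s\le\ell}\Big[\psi(s)+\frac{(\ell-s)^2}{2\kappa}\Big]. \tag{9}$$

### 5.3 Convergence rates of OPFM and SOPFM

For $\ell\ge3$, let $n(\ell)$ be the index of the first iteration of OPFM whose certificate is at most $e^{-\ell}$.

**Theorem 11.** *Under Assumptions 1 and 2 and condition (8), $\ \ln n(\ell)\le\Psi(\ell)+O(\ell\ln\ell)$.*

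Our main result follows from this bound.

**Theorem 12.** *Let Assumptions 1 and 2 hold, and let $\hat{\mathbf u}$ be the output of OPFM for a large budget $n$.*

*a) Suppose (4) holds with $m>1$, and put $\theta=\min\{1,\ln m/\ln M\}$. Then*

$$v^*-v(\hat{\mathbf u})=\tilde O\big(e^{-\sqrt{2\Gamma\ln n}}\big),\qquad\Gamma=\frac\alpha\theta+\kappa. \tag{10}$$

*b) Suppose $N_A(D)\le\mathcal CK^D$ for all $D$, for some $A,\mathcal C\ge1$ and $K>1$. Then*

$$v^*-v(\hat{\mathbf u})\le n^{-\ln(1/\gamma)/\ln K+o(1)}.$$

*Both bounds also hold for the certificate of $\hat{\mathbf u}$.*

With $\lambda=\gamma L_f$, comparison with (5) gives $\Gamma>\Gamma_0+\ln(1/(\gamma L_f))$. The ratio of the two bounds therefore tends to zero faster than any power of $1/\ln n$.

The exponent in part b) is that of purely discrete planning with branching factor $K$ [8]. By Lemma 9, the hypothesis of b) holds whenever $|\mathcal T_H^*|\le\mathcal CK^{D_H}$. As a simple example, it holds for the reward $1-c$ with $A=1$ and $K=p+1$, when $p\ge1$.

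**Theorem 13.** *Under the hypotheses of Theorem 12a), let $\Gamma$ be given by (10) with $\lambda=\gamma L_f$. For every $\Gamma'\in(0,\Gamma)$, the output of SOPFM has sub-optimality $O(e^{-\sqrt{2\Gamma'\ln n}})$. Under the hypotheses of Theorem 12b), it has the sub-optimality bound stated there.*

### 5.4 Lower bounds

In this subsection $\lambda=\gamma L_f$. The constants $\gamma,L_f,L_\rho,p,M$ are arbitrary but fixed, and every problem satisfies Assumptions 1 and 2 with them.

A problem has *slack* $\eta\in(0,1)$ if its rewards are at most $1-\eta$ and have Lipschitz constant $(1-\eta)L_\rho$. Such a problem leaves room to hide an extra reward.

**Lemma 14.** *Let $P$ have slack $\eta$, and put $L=\eta\min\{1,L_\rho\}$. Let $\mathbf h$ be a $k$-history and $0<r\le\gamma^k$. There is a problem $P_{\mathbf h}$ with the same functions $g_j$ as $P$, except that $g_k$ is increased by $L(r-\Delta_k(\cdot,\mathbf h))_+$. It can be realized in either of two ways.*

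*a) With $k+1$ additional state coordinates, and dynamics that do not depend on $\mathbf h$. In this case, let $\mathbf h,\mathbf h'$ have the same discrete actions and $\Delta_k(\mathbf h,\mathbf h')\ge2r$. Then no state-action pair receives an extra reward in both $P_{\mathbf h}$ and $P_{\mathbf h'}$.*

*b) With two additional state coordinates.*

**Lemma 15.** *Let $k\ge0$, $\ell\ge\alpha k$, and $s_j\ge\alpha j$ for $0\le j\le k$. There is a family of problems of dimension $k+2$ with the following properties.*

*a) Each member satisfies, for $D=D_H\ge1$,*

$$\ln|\mathcal T_H^*|\le\sum_{j=0}^k(\alpha D-s_j)_++D\ln D+O(D),$$

*uniformly in $k$, $\ell$ and the $s_j$.*

*b) Every planner whose budget satisfies*

$$\ln(2n+2)\le\sum_{j=0}^k\big(\ell-s_j-\kappa(k-j)-\ln2\big) \tag{11}$$

*has expected sub-optimality at least $\frac14\min\{1,L_\rho\}e^{-\ell}$ on some member.*

*For state-blind planners, the same holds with a family of dimension three.*

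**Theorem 16.** *a) Let $1<m\le M$. There are constants $\mathcal C_0,C$ such that, for all large $n$, every planner with budget $n$ has expected sub-optimality at least*

$$(\ln n)^{-C}e^{-\sqrt{2\Gamma\ln n}}$$

*on some problem of dimension $O(\sqrt{\ln n})$ that satisfies (4) with $\mathcal C=\mathcal C_0$.*

*b) There are constants $E,C$ such that the following holds for every profile $\psi$ and every $\ell\ge3$. Every planner with budget $n\ge1$ and $\ln n\le\Psi(\ell)-C\ell$ has expected sub-optimality at least $\frac14\min\{1,L_\rho\}e^{-\ell}$ on some problem of dimension $O(\ell)$ that satisfies (8).*

*For state-blind planners, both statements hold with problems of dimension three.*

Part a) matches Theorem 12a), and part b) matches Theorem 11.

Part b) also shows what happens if $m=1$ is read as subexponential growth. Take $\psi'(s)=\min\{s,\sqrt s\}/\alpha$. The trees in (8) then have size $\exp(O(H^{3/4}))$, while $\Psi(\ell)$ has order $\ell^{3/2}$. So not even a polynomial rate holds uniformly on this class.

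The last result concerns a single problem and needs no growth condition.

**Theorem 17.** *Let $\ell\ge3$. Consider a deterministic state-blind planner that stops with an $e^{-\ell}$-optimal sequence on every problem. Suppose it makes $n^\circ$ calls on a problem $P$ with slack $\eta$. Then, on $P$,*

$$n(\ell)\le\min\Big\{(n^\circ+1)\,e^{O(\ell\ln\ell)},\ (n^\circ+1)^2\,e^{O(\ln^2\ell)}\Big\}.$$

When $\ln n^\circ$ has order $\ell^2$, the first bound loses nothing in the leading term. The second bound shows that if such a planner has polynomial cost on $P$, then so does OPFM.

## 6 Numerical comparison of the exponents

The table evaluates (5) and (10) for $\gamma=0.8$, $L_f=0.8$ and $M=3$, the settings of the experiments in [9]. It compares guarantees; we report no simulations.

| $m$ | $\Gamma_0$ (OPHIS) | $\Gamma$ (OPFM) | $\Gamma_0/\Gamma$ |
|---|---|---|---|
| 1.5 | 0.476 | 1.051 | 0.45 |
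| 2 | 0.279 | 0.800 | 0.35 |
| 3 | 0.176 | 0.669 | 0.26 |

The accuracy that (5) guarantees with $n$ calls is guaranteed by (10) with $n^{\Gamma_0/\Gamma+o(1)}$ calls.

## 7 Conclusions

Sharing simulations between nearby action histories improves the convergence rate of hybrid-input optimistic planning for every branching factor $m>1$. For $1<m\le M$, the new rate is the best dimension-free one, up to powers of $\ln n$. Its exponent can be approached without knowing the Lipschitz constants. Whether the saving in simulator calls outweighs the additional arithmetic at practical budgets remains to be tested.

---

# Supplementary material

## List of main notations

| Symbol | Meaning |
|---|---|
| $g_k,\ v,\ \mathcal U(\varepsilon)$ | discounted reward, value, $\varepsilon$-optimal sequences |
| $\lambda,\Lambda$ | parameters of OPFM |
| $\alpha,\ \kappa,\ \beta$ | $\ln(1/\gamma)$, $\ln(1/\lambda)$, $\sqrt\lambda$ |
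| $\Delta_k,\ S_k$ | metric on $k$-histories, simulated $k$-histories |
| $w_k,\ w,\ \varphi$ | widths, largest width, bound on the certificate |
| $t,\ r_t$ | level, separation at that level |
| $H,\ D_H,\ \delta_H,\ \mathcal T_H^*$ | depth, horizon, diameter, near-optimal sets of the OPHIS tree |
| $N_A(D)$ | covering number by boxes of order $D$ |
| $\psi,\ \Psi$ | profile and its envelope |

## Proofs

### Proof of Lemma 3

Both trajectories start at $x_0$. By induction, Assumption 2 gives

$$\|x_k-x_k'\|+|c_k-c_k'|\le\sum_{j\le k}L_f^{k-j}|c_j-c_j'|.$$

Multiply by $L_\rho\gamma^k$ and use $\gamma^kL_f^{k-j}\le\lambda^{k-j}\gamma^j$. □

### Proof of Lemma 5

By (6) and backward induction, $Q_k$ takes values in $[0,\gamma^k/(1-\gamma)]$. It is $\Lambda$-Lipschitz for $\Delta_k$, as a minimum of such functions. The function $F_k=g_k+V_{k+1}$ also takes values in $[0,\gamma^k/(1-\gamma)]$. We claim that it is $\Lambda$-Lipschitz too.

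Suppose first that $\mathbf h,\mathbf h'$ have the same discrete actions. Then $\Delta_{k+1}((\mathbf h,u),(\mathbf h',u))=\lambda\Delta_k(\mathbf h,\mathbf h')$ for every $u$. By Lemma 3 and (1),

$$|F_k(\mathbf h)-F_k(\mathbf h')|\le(L_\rho+\lambda\Lambda)\Delta_k(\mathbf h,\mathbf h')\le\Lambda\Delta_k(\mathbf h,\mathbf h').$$

Otherwise $\Delta_k(\mathbf h,\mathbf h')\ge\gamma^k$, and the claim follows from $\Lambda\ge1/(1-\gamma)$.

The claim and (6) give

$$F_k(\mathbf h)\le Q_k(\mathbf h)\le F_k(\mathbf h)+2\Lambda\min\Big\{\gamma^k,\min_{\mathbf s\in S_k}\Delta_k(\mathbf h,\mathbf s)\Big\}.$$

For any sequence $\mathbf u'$, the left inequality yields $V_k(\mathbf u'_{0:k-1})\ge g_k(\mathbf u')+V_{k+1}(\mathbf u'_{0:k})$. Summing over $k$ and using $V_k\to0$, we get $V_0\ge v(\mathbf u')$. Hence $V_0\ge v^*$.

For the greedy sequence, the right inequality yields

$$V_k(\mathbf u_{0:k-1})=Q_k(\mathbf u_{0:k})\le g_k(\mathbf u)+V_{k+1}(\mathbf u_{0:k})+2\Lambda w_k.$$

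Summing gives $V_0\le v(\mathbf u)+2\Lambda\sum_kw_k$.

Finally, $w_k\le\min\{w,\gamma^k\}$. At most $1+t/\alpha$ indices have $\gamma^k>e^{-t}$, and the remaining powers $\gamma^k$ sum to at most $e^{-t}/(1-\gamma)$. This gives the bound on $\varphi$. □

### Proof of Lemma 6

The first statement follows from $w=w_k\le\gamma^k$.

Let an iteration of type $(t,k)$ have greedy sequence $\mathbf u$, and let it add $\mathbf s^+=(\mathbf s,u_k)$ to $S_k$. If $k=0$, then $\Delta_0(\mathbf u,\mathbf s^+)=0$. If $k\ge1$, then $\Delta_{k-1}(\mathbf u,\mathbf s)=w_{k-1}<\gamma^{k-1}$. So $\mathbf s$ and $\mathbf u_{0:k-1}$ have the same discrete actions, and $\Delta_k(\mathbf u,\mathbf s^+)=\lambda w_{k-1}$. In both cases,

$$\Delta_k(\mathbf u,\mathbf s^+)\le\lambda w\le\beta^2e^{-t}.$$

The greedy sequence $\mathbf u'$ of a later iteration of the same type satisfies $\Delta_k(\mathbf u',\mathbf s^+)>\beta e^{-t}$, by (7). The triangle inequality gives $\Delta_k(\mathbf u,\mathbf u')>r_t$. □

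### Proof of Lemma 8

Choose $t_0\ge3$ so that $\varphi(e^{-t})\le t^2e^{-t}/A$ for $t\ge t_0$. If $\sigma\ge2\ln t$, the right side is at most $\gamma^D/A$. By Lemma 5, the greedy sequences of level $t$ then lie in $N_A(D)$ boxes of order $D$.

Fix one box and a type $(t,k)$. By Lemma 6, $\alpha k<t+\kappa/2$. Hence only $O(\sigma)$ of the actions $d_0,\dots,d_k$ are not fixed by the box. Fixing them costs a factor $e^{O(\sigma)}$.

Put $R=A\gamma^D/r_t$, so that $\ln R=\sigma+O(1)$. Each $\gamma^jc_j$ ranges over an interval of length at most $Rr_t$. For $j\ge D$ this holds because $\gamma^j\le\gamma^D$. Cut the interval for $j=k-i$ into

$$q_i=\lceil R\lambda^i(i+1)(i+2)\rceil$$

equal parts. Each resulting cell has $\Delta_k$-diameter at most

$$\sum_{i\ge0}\frac{r_t}{(i+1)(i+2)}=r_t.$$

By Lemma 6, a cell contains the greedy sequence of at most one iteration of type $(t,k)$.

Since $(i+1)(i+2)\lambda^{i/2}$ is bounded, $q_i=1$ for all $i$ beyond some $i_0=O(\sigma)$. For $i\le i_0$, we have $q_i\le2(i+2)^2\max\{1,R\lambda^i\}$. Therefore

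$$\sum_i\ln q_i\le\sum_{i\ge0}(\ln R-\kappa i)_++O(\sigma\ln\sigma)\le\frac{\sigma^2}{2\kappa}+O(\sigma\ln\sigma).$$

There are $O(t)\le e^{O(\sigma)}$ possible values of $k$, which proves the bound.

For $t<t_0$, apply the same subdivision to the whole sequence space, which is a box of order $0$. Now $k$, $R$ and the number of levels are all $O(1)$. □

### Proof of Lemma 9

a) Whenever $k$ is below the current horizon, $L_\rho\gamma^k\le b_k\le L_\rho\gamma^k/(1-\gamma L_f)$.

If interval $k<D$ was never cut, then $a_k\gamma^k=\gamma^k\ge\gamma^D$. Otherwise, consider its last cut, made at a horizon $D'\le D$. Its length was then $Ma_k$, and its contribution exceeded $\gamma^{D'}/(1-\gamma)\ge\gamma^D$. Thus $a_k\gamma^k\ge(1-\gamma L_f)\gamma^D/(ML_\rho)$.

For the upper bound, consider the discrete split that raised the horizon from $D-1$ to $D$. At that time, $a_k\gamma^k\le\gamma^{D-1}/(L_\rho(1-\gamma))$ for $k<D-1$, and lengths only decrease afterwards. Also $a_{D-1}\le1$. This proves the two-sided bound with some constant $A_0\ge1$.

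The estimate of $\delta_H$ now follows from (3). Moreover,

$$H\ln M=D\ln M+\sum_{k<D}\ln(1/a_k)=\alpha D^2/2+O(D).$$

So $D_H\to\infty$, and it does so in steps of at most one.

b) Let $\mathbf u$ have the same first $D$ discrete actions as set $i$. Summing Lemma 3 over $k<D$, with $\lambda=\gamma L_f$, gives

$$v(\mathbf u)\le v(i)+\sum_{k<D}b_k|c_k-c_{i,k}|+\frac{\gamma^D}{1-\gamma}. \tag{12}$$

If $\mathbf u$ belongs to set $i$, then $|c_k-c_{i,k}|\le a_k/2$. For $D\ge1$, this implies

$$v(i)+\delta_H\ge v(\mathbf u)+\tfrac12\sum_{k<D}a_kb_k\ge v(\mathbf u)+\frac{L_\rho\gamma^D}{2A_0}.$$

Take $A=A_0\max\{1,2/L_\rho\}$. Then every set that meets $\mathcal U(\gamma^D/A)$ belongs to $\mathcal T_H^*$. By a), these sets are boxes of order $D$. For $D=0$, both sides of the claimed inequality equal one. □

### Proof of Lemma 10

The function $v$ is a uniform limit of continuous functions on the compact space $U^{\mathbb N}$. So an optimal sequence $\mathbf u^*$ exists. Take a set at depth $H$ that contains it. Let $I=\{k<D:a_k<1\}$, so that $|I|\ge D-O(1)$ by Lemma 9.

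For each $k\in I$, choose an interval of the same subdivision adjacent to the one used by this set. For $J\subseteq I$, let $i_J$ be the set at depth $H$ obtained by moving to the adjacent intervals at the steps in $J$. Its center is within $3a_k/2$ of $c_k^*$ for $k\in J$, and within $a_k/2$ otherwise. By (12),

$$v^*\le v(i_J)+\frac12\sum_{k<D}a_kb_k+\sum_{k\in J}a_kb_k+\frac{\gamma^D}{1-\gamma}.$$

Hence $i_J\in\mathcal T_H^*$ whenever $\sum_{k\in J}a_kb_k\le\frac12\sum_{k\in I}a_kb_k$. For each $J$, this holds for $J$ or for $I\setminus J$. Therefore $|\mathcal T_H^*|\ge2^{|I|-1}$, which is unbounded in $H$. □

### Proof of Theorem 11

An iteration with certificate above $e^{-\ell}$ has $\varphi(e^{-t})>e^{-\ell}$. By Lemma 5, its level satisfies

$$t\le\ell+O(\ln\ell). \tag{13}$$

Let $s^*$ attain the minimum in (9), and take $A$ from Lemma 9. For a level $t\ge t_0$ that satisfies (13), choose

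$$D=\big\lfloor\min\{s^*,\,t-2\ln t\}/\alpha\big\rfloor.$$

Then $2\ln t\le\sigma\le\ell-s^*+O(\ln\ell)$. By Lemma 9, condition (8) and the monotonicity of $\psi$, we have $\ln N_A(D)\le\psi(s^*)+O(\ell\ln\ell)$.

Lemma 8 bounds the logarithm of the number of iterations of level $t$ by

$$\psi(s^*)+\frac{(\ell-s^*)^2}{2\kappa}+O(\ell\ln\ell)=\Psi(\ell)+O(\ell\ln\ell).$$

There are $O(\ell)$ such levels, and the levels below $t_0$ contribute $O(1)$ iterations. □

### Proof of Theorem 12

a) Condition (8) holds with $\psi(s)=\theta s^2/(2\alpha)$. For $m\le M$, this follows from (4) and Lemma 9a). For $m>M$, it follows from Lemma 9a) and the fact that the full tree has $(p+1)^DM^{H-D}$ sets at depth $H$.

The minimum in (9) is attained at $s=\alpha\ell/(\theta\Gamma)$ and equals $\ell^2/(2\Gamma)$. By Theorem 11,

$$\ln n(\ell)\le\frac{\ell^2}{2\Gamma}+O(\ell\ln\ell).$$

Take $\ell=\sqrt{2\Gamma\ln n}-C\ln\ln n$, with $C$ a large enough constant. Then $n(\ell)\le n$ for large $n$. So the smallest certificate is at most $e^{-\ell}$, and Lemma 5 gives (10).

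b) Apply Lemma 8 with $D=\lfloor(t-2\ln t)/\alpha\rfloor$. Level $t\ge t_0$ then has at most $\mathcal CK^{t/\alpha}e^{O(\ln^2t)}$ iterations. Summing over the levels in (13) gives $\ln n(\ell)\le\ell\ln K/\alpha+O(\ln^2\ell)$, which is the claim. □

### Proof of Theorem 13

Each of the two steps of SOPFM uses at most $n/2$ calls. The final selection loses at most $\gamma^T/(1-\gamma)$ against any candidate. This is smaller than every negative power of $n$ when $n$ is large.

Given $\Gamma'<\Gamma$, fix an index $i$ such that $(\lambda_i,\Lambda_i)$ is admissible and $\alpha/\theta+\ln(1/\lambda_i)>\Gamma'$. For large $n$, run $i$ receives a fixed fraction of the budget. Theorem 12a), applied to this run, gives the first claim. Theorem 12b), applied to any fixed admissible run, gives the second. □

### Proof of Lemma 14

Both constructions use a *clock*. This is a coordinate $z$ with values $z_j=z_0\nu^j$, $j\ge0$, and dynamics $z^+=\nu z$, where $\nu=\min\{L_f,1/2\}$. Given $G\ge1$, take $z_0$ so large that each of $z_0,\dots,z_k$ is at distance at least $G$ from all other clock values.

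Encode an action by $\tilde c=c+Bd$, where $B=1+\max\{1,L_f^{-k}\}$, and put

$$Y(\mathbf u)=(\tilde c_k,\ L_f\tilde c_{k-1},\ \dots,\ L_f^k\tilde c_0).$$

If $\mathbf u$ and $\mathbf h$ have the same discrete actions up to step $k$, then $\gamma^k\|Y(\mathbf u)-Y(\mathbf h)\|_1=\Delta_k(\mathbf u,\mathbf h)$. Otherwise, both quantities are at least $\gamma^k\ge r$.

a) Add to the state a clock with $G=1$, and a register $y\in\mathbb R^k$ that starts at zero and follows

$$y^+=L_f(\tilde c,y_1,\dots,y_{k-1}).$$

Use the norm $\max\{\|x\|,|z|,\|y\|_1\}$. Each of the three components satisfies the inequality for $f$ in Assumption 2, so the whole system does.

When $z=z_k$, add to the reward the term

$$L\big(r\gamma^{-k}-\|(\tilde c,y)-Y(\mathbf h)\|_1\big)_+. \tag{14}$$

This term is at most $L\le\eta$. It is $L$-Lipschitz at a fixed clock value, and also across clock values because $G\ge1$. Since $L\le\eta L_\rho$, Assumptions 1 and 2 hold.

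Along any trajectory, $z=z_k$ only at step $k$, and then $(\tilde c,y)=Y(\mathbf u)$. So $g_k$ changes as claimed and the other $g_j$ do not change. The term (14) is positive only on the open ball of radius $r\gamma^{-k}$ around $Y(\mathbf h)$. This gives the statement about $\mathbf h$ and $\mathbf h'$.

b) Let $\tilde c^{\mathbf h}_j$ be the encoded actions of $\mathbf h$. Replace the register by a scalar $y\in[0,\bar y]$ that starts at zero. At clock value $z_j$, let

$$y^+=\min\{\bar y,\ L_f(y+|\tilde c-\tilde c_j^{\mathbf h}|)\}\quad\text{if }j<k,\qquad y^+=0\quad\text{if }j\ge k.$$

Choose $\bar y$ so large that no trajectory from the initial state reaches it, and take $G=\max\{1,\bar y/L_f\}$. The update is $L_f$-Lipschitz at a fixed clock value, and across clock values by the choice of $G$.

At step $k$, we have $y+|\tilde c-\tilde c_k^{\mathbf h}|=\|Y(\mathbf u)-Y(\mathbf h)\|_1$. Use the left side in place of the norm in (14). The remaining checks are as in a). □

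### Proof of Lemma 15

Put $L=\frac12\min\{1,L_\rho\}$ and $r=e^{-\ell}\le\gamma^k$. Let $\omega_j=\gamma^{-j}e^{-s_j}\le1$ for $j\le k$, and $\omega_j=0$ for $j>k$.

Let $P$ be the problem whose state is a clock with $G=1$, and whose reward at $z_j$ is

$$\tfrac12-L(c-\omega_j)_+.$$

This problem has slack $1/2$. A sequence is optimal for it exactly when $c_j\le\omega_j$ for all $j$.

Let $\mathcal G$ consist of the $k$-histories in which every $d_j=0$ and every $c_j\in[0,\omega_j]$ is a multiple of $2r\gamma^{-j}\lambda^{j-k}$. Distinct elements of $\mathcal G$ are at least $2r$ apart in $\Delta_k$. Coordinate $j$ has at least $\frac12e^{\ell-s_j-\kappa(k-j)}$ possible values. So $\ln|\mathcal G|$ is at least the right side of (11).

The family is $\{P_{\mathbf h}:\mathbf h\in\mathcal G\}$, built as in Lemma 14a). Each member has optimal value $\frac1{2(1-\gamma)}+Lr$.

a) In $P_{\mathbf h}$, every set $i$ at depth $H$ satisfies

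$$v(i)\le v^*-L\sum_{j<D}\gamma^j(c_{i,j}-\omega_j)_+.$$

If $i\in\mathcal T_H^*$, it follows that $c_{i,j}\le\omega_j+\gamma^{-j}\delta_H/L$ for all $j<D$.

By Lemma 9, the possible centers at step $j$ are at least $\gamma^{D-j}/A$ apart, and $\delta_H=O(D\gamma^D)$. So there are at most $A\omega_j\gamma^{j-D}+O(D)$ choices for $c_{i,j}$. This is $O(D)\,e^{(\alpha D-s_j)_+}$ for $j\le k$, and $O(D)$ for $j>k$. Multiply these bounds over $j<D$, and multiply by the $(p+1)^D$ discrete choices.

b) Fix the random choices of the planner. Run it on the augmented system with the term (14) left out. By Lemma 14a), each of its $n$ calls would receive an extra reward in at most one $P_{\mathbf h}$. Its output also collects an extra reward in at most one $P_{\mathbf h}$.

For every other $\mathbf h$, the run on $P_{\mathbf h}$ is identical, and the output loses at least $Lr$. By (11), these histories make up at least half of $\mathcal G$. Averaging over $\mathbf h$ and over the random choices, some member has expected loss at least $Lr/2$.

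Finally, the sets $\mathcal T_H^*$ and the behavior of a state-blind planner depend only on the functions $g_j$. For such planners we may therefore use Lemma 14b), which gives dimension three. □

### Proof of Theorem 16

a) Here $\theta=\ln m/\ln M$. Apply Lemma 15 with

$$\ell=\Gamma k,\qquad s_j=\frac{\alpha j}\theta+\frac4\theta\ln(j+2).$$

We first check (4). Let $D$ be so large that $\frac4\theta\ln(D+2)\le\alpha D/2$. Then $\alpha D-s_j\ge0$ for all $j\le\theta D/2$, and therefore

$$\sum_{j=0}^k(\alpha D-s_j)_+\le\sum_{j\ge0}\Big(\alpha D-\frac{\alpha j}\theta\Big)_+-\frac4\theta\sum_{0\le j\le\theta D/2}\ln(j+2)\le\frac{\theta\alpha D^2}2-2D\ln D+O(D).$$

By Lemmas 15a) and 9a),

$$\ln|\mathcal T_H^*|\le H\ln m-D\ln D+O(D).$$

So $|\mathcal T_H^*|\le m^H$ beyond a depth that does not depend on $k$. At smaller depths, the full tree has a bounded number of sets. Hence (4) holds with a constant $\mathcal C_0$ that does not depend on $k$.

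Since $\Gamma=\alpha/\theta+\kappa$, the right side of (11) equals

$$\sum_{j=0}^k\Big(\frac\alpha\theta(k-j)+\kappa j\Big)-O(k\ln k)=\frac{\Gamma k(k+1)}2-O(k\ln k).$$

Thus (11) holds for $k=\lceil\sqrt{2\ln n/\Gamma}+C'\ln\ln n\rceil$, with $C'$ a large enough constant. Then $\ell\le\sqrt{2\Gamma\ln n}+O(\ln\ln n)$, and Lemma 15b) gives the claim.

b) The function minimized in (9) has negative derivative at $0$ and nonnegative derivative at $\ell$. So its minimizer $s^*$ satisfies

$$\zeta:=\psi'(s^*)=(\ell-s^*)/\kappa,\qquad \zeta\le\ell/\alpha.$$

Let $\psi^*(q)=\sup_{s\ge0}(qs-\psi(s))$. On $[0,\zeta]$, this function is finite, convex and nondecreasing, with $\psi^*(0)=0$. By convexity of $\psi$, we have $\psi^*(\zeta)=\zeta s^*-\psi(s^*)$. Hence

$$\Psi(\ell)=\zeta\ell-\psi^*(\zeta)-\kappa\zeta^2/2. \tag{15}$$

If $\zeta<1$, then $\Psi(\ell)\le\ell$, and for $C>1$ there is nothing to prove. Otherwise put $J=\lfloor\zeta\rfloor$, $k=J-1$, and $s_j=\psi^*(j+1)-\psi^*(j)$ for $j\le k$. Clearly $\alpha k\le\ell$.

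The function $js-\psi(s)$ is nondecreasing on $[0,\alpha j]$, because $\psi'(s)\le s/\alpha$. So the supremum defining $\psi^*(j)$ may be restricted to $s\ge\alpha j$. This gives $\psi^*(j+1)\ge\psi^*(j)+\alpha j$, that is, $s_j\ge\alpha j$. Lemma 15 therefore applies.

The $s_j$ are nondecreasing, so for all $s\ge0$,

$$\sum_{j=0}^k(s-s_j)_+=\max_{i\in\{0,\dots,J\}}\big(is-\psi^*(i)\big)\le\psi(s).$$

By Lemma 15a), condition (8) holds with a constant $E$ that does not depend on $\psi$ or $\ell$. By (15), the right side of (11) is at least

$$J\ell-\psi^*(J)-\kappa J^2/2-J\ln2\ge\Psi(\ell)-O(\ell).$$

For $C$ large enough, Lemma 15b) gives the claim. The statements for state-blind planners follow from the last sentence of Lemma 15. □

### Proof of Theorem 17

Let $L=\eta\min\{1,L_\rho\}$. We first establish a covering property.

$(\ast)$ *If $\varepsilon\ge e^{-\ell}$ and $r=3\varepsilon/L\le\gamma^j$, then $\mathcal U(\varepsilon)$ is covered by $n^\circ+1$ open $\Delta_j$-balls of radius $r$.*

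Take as centers the $j$-histories that the planner simulates on $P$, together with its output. Suppose some $\mathbf u\in\mathcal U(\varepsilon)$ is not covered, and apply Lemma 14 with $\mathbf h=\mathbf u_{0:j}$. The planner sees the same rewards on $P_{\mathbf h}$ and returns the same sequence, whose value is still at most $v^*$. But in $P_{\mathbf h}$ the value of $\mathbf u$ is at least $v^*-\varepsilon+Lr=v^*+2\varepsilon$. This contradicts the guarantee of the planner, and proves $(\ast)$.

Now fix a type $(t,k)$ that occurs before iteration $n(\ell)$. By (13) and Lemma 6, there are $O(\ell^2)$ such types. Put $\varepsilon=\varphi(e^{-t})>e^{-\ell}$ and $r=3\varepsilon/L$. The greedy sequences of this type lie in $\mathcal U(\varepsilon)$, and $r/r_t=O(\ell)$. Let $i$ be the least positive integer with

$$4r\max\{\lambda,\gamma\}^i\le r_t.$$

Then $i=O(\ln\ell)$.

Suppose $k\ge i$. Since $\gamma^k>r_t$, we have $\gamma^{k-i}\ge4r$, so $(\ast)$ applies at step $k-i$. Two sequences in one ball are less than $2r<\gamma^{k-i}$ apart in $\Delta_{k-i}$. They therefore share their discrete actions up to step $k-i$, and these steps contribute at most $2r\lambda^i\le r_t/2$ to their $\Delta_k$-distance. If $k<i$, this covering is not needed.

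At most $i$ steps $j$ remain, namely those with $j\ge0$ and $k-i<j\le k$. Fix their discrete actions, at a cost of at most $(p+1)^i$. Cut the range of each $\gamma^jc_j$ into pieces of length at most $r_t/(2i)$. The resulting cells have $\Delta_k$-diameter at most $r_t$. By Lemma 6, each accounts for at most one iteration of this type. Each remaining step needs at most $\lceil2i/r_t\rceil=e^{O(\ell)}$ pieces, which proves the first bound.

For the second bound, also intersect with the cover $(\ast)$ at the largest step $j'\le k$ with $\gamma^{j'}\ge r$, if there is one. This costs another factor $n^\circ+1$. Within one such ball, each remaining $\gamma^jc_j$ with $j\le j'$ varies by at most $2r\lambda^{-i}$. Every other remaining step has $\gamma^j<r$. So each remaining step needs only

$$\lceil4ir\lambda^{-i}/r_t\rceil=\ell^{O(1)}$$

pieces. The product over at most $i$ steps is $e^{O(\ln^2\ell)}$. Summing over the types completes the proof. □
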